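# On the trade-off between Hermitian and skew-Hermitian matrix-vector products for non-Hermitian positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact splitting methods solve $(H+S)x=b$ by multiplying with the Hermitian part $H$ and the skew-Hermitian part $S$ at different frequencies. We determine, up to absolute constants, all pairs of product counts that suffice in the worst case when the field of values lies in a given set $K$. Here $K$ is any compact convex subset of the open right half-plane that is symmetric about the real axis and satisfies two mild non-degeneracy conditions, and the dimension is unrestricted. The optimal pairs form an explicit curve determined by the boundary of $K$. A short recurrence attains every point of the curve, and no adaptive or randomized method does better. In general the two separately optimal counts cannot be attained together. For the convection–diffusion enclosure $1\le\operatorname{Re}z\le\kappa$, $|\operatorname{Im}z|\le q\sqrt{\operatorname{Re}z}$, we also find the leading constants: as $\varepsilon\to0$ and then $q,\kappa\to\infty$, the optimal counts for accuracy $\varepsilon$ satisfy $2N_H+N_S\sim q\sqrt\kappa\,\ln(1/\varepsilon)$.

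*AMS classification:* 65F10; 65Y20

*Keywords:* Hermitian/skew-Hermitian splitting; Inexact iterations; Field of values; Computational efficiency; Lower bounds

## 1. Introduction

Let
$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*),\tag{1.1}$$
where $H$ is positive definite, and let $x^*$ be the solution. The Hermitian/skew-Hermitian splitting (HSS) iteration [2] alternates between solves with $\alpha I+H$ and $\alpha I+S$. Bai, Golub and Ng [3] analyzed the inexact version (IHSS), in which both solves are done by Krylov methods. They assigned costs $\chi(H)$ and $\chi(S)$ to the products $Hv$ and $Sv$, and chose the numbers of inner steps to maximize a bound on the accuracy gained per unit of work.

That optimization ranges over two particular iterations. Behind it lies a question about the problem itself: how many products with $H$ and with $S$ are needed, and can one kind be exchanged for the other?

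Two strategies are known. Suppose that $\mu I\preceq H\preceq LI$, and put $\kappa=L/\mu$ and $\Lambda=\|H^{-1/2}SH^{-1/2}\|$. The following counts are per digit of accuracy.

- One may precondition with $H$, following Concus and Golub [7] and Widlund [14], and solve with $H$ iteratively; see [1,10]. For $\Lambda\ge1$ this takes about $\Lambda\sqrt\kappa$ products with $H$ and $\Lambda$ products with $S$.
- One may keep $S$ in the inner loop. Up to logarithms, the analysis in [3] guarantees $\kappa^{3/4}$ products with $H$ and $\sqrt\kappa+\|S\|/\mu$ products with $S$. The accelerated splitting of Chen and Wei [6] reduces the first count to $\sqrt\kappa$; see also the sliding method of Lan and Ouyang [12].

Lower bounds are known for saddle-point problems described by separate norm bounds [4,15], and in [4] the separately optimal counts are attained by a single method. Lower bounds for randomized linear solvers that multiply by $A$ and $A^*$ are proved in [8]; see also [5]. These results leave open whether $\sqrt\kappa$ products with $H$ and $\Lambda$ products with $S$ can suffice together.

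We show that they cannot, and we find everything that is possible in between. Let $K$ be a compact convex set, symmetric about the real axis, with $K\cap\mathbb R=[\mu,L]$ and $0<\mu<L$. We consider all matrices whose field of values $W(A)$ lies in $K$. The field of values of a real matrix always has this symmetry. For $\tau\in[\mu,\infty]$ define
$$\omega(\tau)=\max_{z\in K}\frac{|\operatorname{Im}z|}{1+\operatorname{Re}z/\tau},\qquad m_S(\tau)=1+\frac{\omega(\tau)}\mu,\qquad m_H(\tau)=\sqrt\kappa+m_S(\tau)\sqrt{\frac L\tau}.\tag{1.2}$$

Assume that $\kappa\ge2$ and that $|\operatorname{Im}z|\ge\operatorname{Re}z$ for some $z\in K$. Our main result is that, up to absolute constants, a pair of counts per digit suffices **if and only if it dominates $(m_H(\tau),m_S(\tau))$ for some $\tau$**. This determines the best computational efficiency of any method built from these products, for every ratio of the two costs. For the convection–diffusion enclosure we obtain the asymptotically exact trade-off.

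Section 2 describes the iteration and Section 3 contains the lemmas. The main theorems are stated in Section 4. Efficiencies are determined in Section 5, and an example is worked out in Section 6. Section 7 concludes, and the theorems of Section 4 are proved in the Appendix.

## 2. The iterations

We write $(u,v)=v^*u$ and $\|v\|_H^2=(Hv,v)$. All other norms are Euclidean.

### 2.1. The model of computation

A *method* receives $K$, $\varepsilon$ and $b$. It has access to $A$ only through products $Hv$ and $Sv$ with vectors of its choice. It may be adaptive and randomized, and all other arithmetic is free. A product with $A$ or $A^*$ can be formed from one product of each kind.

We call it an *$\varepsilon$-method for $K$* if, for every $n$, every $A$ with $W(A)\subset K$ and every $b$, it returns with probability at least $1/2$ a vector $x$ such that
$$\|x-x^*\|\le\varepsilon\|b\|/\mu .\tag{2.1}$$

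We have $\|A^{-1}\|\le1/\mu$. Hence (2.1) follows from a relative residual or a relative error of at most $\varepsilon$, and our lower bounds apply to these criteria as well. Conversely, (2.1) with $\varepsilon\mu/\|A\|$ in place of $\varepsilon$ implies both. We shall also use
$$\|x^*\|_H^2=\operatorname{Re}(b,x^*)\le\|b\|^2/\mu.\tag{2.2}$$

### 2.2. A two-rate iteration

Put $c(\gamma)=(1+\gamma)/(1-\gamma)$. Fix $\rho\in(0,1)$ and an integer $\nu\ge1$. Suppose that
$$A=\sum_i c(\gamma_i)Q_i+\sum_j c(\zeta_j)P_j,\qquad \sum_iQ_i=\beta I,\qquad\sum_jP_j=\alpha I,\tag{2.3}$$
where the $Q_i$ and $P_j$ are Hermitian positive semidefinite, $\beta>0$, $\alpha\ge0$, $|\gamma_i|\le\rho$ and $|\zeta_j|\le\rho^\nu$. The family $\{P_j\}$ may be empty. Let $\Sigma=\sum_{l=1}^\nu\rho^{2(\nu-l)}$.

**The two-rate iteration.** Start with $u_i=v_j=0$. One outer step consists of the following.

1. Set $f:=b-2\sum_j\zeta_jP_jv_j$.
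2. For $l=1,\dots,\nu$, set $y_l:=\big(f-2\sum_i\gamma_iQ_iu_i\big)/(\alpha+\beta)$, and then $u_i:=\gamma_iu_i+y_l$ for all $i$.
3. Set $\bar y:=\Sigma^{-1}\sum_l\rho^{2(\nu-l)}y_l$, and then $v_j:=\zeta_jv_j+\bar y$ for all $j$.

After $k$ outer steps, output $x^{(k)}=\beta^{-1}\sum_i(1-\gamma_i)Q_iu_i$.

In our applications there are at most five matrices $P_j$, $Q_i$ in all, and each is a linear combination of $I$, $H$ and $S$. Each sum in steps 1 and 2 therefore needs at most one product with $H$ and one with $S$. The construction is modelled on the passive networks of wave digital filtering [9].

### 2.3. Polynomial preconditioning

Let $p$ be a polynomial that is positive on $[\mu,L]$, and set
$$\tilde A=p(H)^{1/2}Ap(H)^{1/2}=\tilde H+\tilde S .$$
We shall apply the two-rate iteration to $\tilde A\tilde x=p(H)^{1/2}b$ and return $x=p(H)^{1/2}\tilde x$. No square root is needed. Multiplying all iteration vectors by $p(H)^{1/2}$ replaces $\tilde H$, $\tilde S$ and the right-hand side by $p(H)H$, $p(H)S$ and $p(H)b$.

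If $p\le1$ on $[\mu,L]$, then
$$\|x-x^*\|\le\|\tilde x-\tilde x^*\|,\qquad\|\tilde x^*\|_{\tilde H}=\|x^*\|_H.\tag{2.4}$$

## 3. Basic lemmas

The first three lemmas serve the upper bounds.

**Lemma 3.1.** *Under (2.3), the two-rate iteration satisfies*
$$\|x^{(k)}-x^*\|^2\le\frac{4\rho^{2\nu k}}{\beta(1-\rho^2)}\|x^*\|_H^2 .$$

**Proof.** By (2.3), the values $y_l=x^*$, $u_i=x^*/(1-\gamma_i)$, $v_j=x^*/(1-\zeta_j)$ are stationary and give the output $x^*$. Subtract them from all variables, so that $b$ disappears. Put
$$F=\sum_i(Q_iu_i,u_i),\qquad G=\sum_j(P_jv_j,v_j),\qquad g=2\sum_j\zeta_jP_jv_j .$$

Let $F_l$ be the value of $F$ after the $l$th inner step. Expanding the square and using the definition of $y_l$ gives
$$F_l\le\rho^2F_{l-1}+\operatorname{Re}\Big(\beta y_l+2\sum_i\gamma_iQ_iu_i,\;y_l\Big)=\rho^2F_{l-1}-\alpha\|y_l\|^2-\operatorname{Re}(g,y_l).$$
By convexity of the squared norm,
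$$F_\nu\le\rho^{2\nu}F_0-\Sigma\big[\alpha\|\bar y\|^2+\operatorname{Re}(g,\bar y)\big].$$
The same expansion in step 3 gives $G_{\rm new}\le\rho^{2\nu}G+\alpha\|\bar y\|^2+\operatorname{Re}(g,\bar y)$. Thus each outer step multiplies $F+\Sigma G$ by at most $\rho^{2\nu}$.

We have $\operatorname{Re}c(\gamma)=(1-|\gamma|^2)/|1-\gamma|^2$ and $\Sigma=(1-\rho^{2\nu})/(1-\rho^2)$. Taking the Hermitian part of (2.3) therefore shows that initially $F+\Sigma G\le\|x^*\|_H^2/(1-\rho^2)$. Finally, the Cauchy–Schwarz inequality gives
$$\|x^{(k)}-x^*\|^2\le\beta^{-1}\sum_i|1-\gamma_i|^2(Q_iu_i,u_i)\le4F/\beta.\qquad\square$$

The next lemma treats a rectangular enclosure. Its orders of magnitude are essentially known [6,12], but we shall also need its leading constant.

**Lemma 3.2.** *Let $\mu I\preceq H\preceq LI$ with $\mu<L$, and let $\|S\|\le r$ with $r>0$. Let $t>0$ and the integer $\nu\ge1$ satisfy*
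$$\mu':=r\sinh t<\mu,\qquad\nu t\le2\sqrt{(\mu-\mu')/L}.$$
*Then $k$ products with $H$ and $\nu k+1$ products with $S$ yield*
$$\|x^{(k)}-x^*\|\le2e^{-\nu kt}\|x^*\|_H/\sqrt{\mu'}.$$

**Proof.** Take $\rho=e^{-t}$, $\beta=r\cosh t$, $\gamma_\pm=\pm\mathrm i\rho$ and $Q_\pm=\frac\beta2\big(I\pm S/(\mathrm ir)\big)$. Then $\sum c(\gamma_\pm)Q_\pm=\mu'I+S$.

Put $a_0=\mu-\mu'$ and $a_1=L-\mu'$, and take
$$\alpha=\sqrt{a_0a_1},\quad\zeta_\pm=\pm\frac{\sqrt{a_1}-\sqrt{a_0}}{\sqrt{a_1}+\sqrt{a_0}},\quad P_+=\alpha\frac{H-\mu I}{L-\mu},\quad P_-=\alpha\frac{LI-H}{L-\mu}.$$
Then $\sum c(\zeta_\pm)P_\pm=H-\mu'I$ and $|\zeta_\pm|\le\exp(-2\sqrt{a_0/a_1})\le\rho^\nu$. Now apply Lemma 3.1, noting that $\beta(1-\rho^2)=\mu'(1+\rho^2)\ge\mu'$. $\square$

The third lemma concerns the classical Chebyshev preconditioner; see, e.g., [11].

**Lemma 3.3.** *For each integer $d\ge1$ there is a polynomial $p_d$ of degree $d-1$ such that, on $[\mu,L]$,*
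$$0<p_d(x)\le1,\qquad\mu\le xp_d(x)\le\mu+(L-\mu)/d^2 .$$

**Proof.** Let $T_d$ be the Chebyshev polynomial, $z(x)=(L+\mu-2x)/(L-\mu)$ and $T=T_d(z(0))$. By convexity of $T_d$ on $[1,\infty)$, we have $T-1\ge2d^2\mu/(L-\mu)$. Define
$$p_d(x)=\frac{\mu\,[T-T_d(z(x))]}{(T-1)\,x}.$$
The bounds on $xp_d(x)$ follow from $|T_d|\le1$ on $[-1,1]$. Also $|T_d'|\le d^2$ there, so $1-T_d(z(x))\le(T-1)(x-\mu)/\mu$. This gives $p_d\le1$. $\square$

The remaining two lemmas serve the lower bounds. The conditioning argument in the first is a two-sided form of the hidden Haar argument of [8]. We write $\Pi_V$ for the orthogonal projector onto $V$.

**Lemma 3.4.** *Let $U$ be a Haar-distributed unitary matrix of order $n$, and let $e$ be a fixed unit vector. A procedure adaptively makes a bounded number of queries $v\mapsto Uv$ (forward) and $v\mapsto U^*v$ (backward), at most $k$ of them backward, and then names a vector $x$. Let $V$ be the span of $e$, $x$, the queries and the answers. As $n\to\infty$, in probability,*

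(a) *$(U^je,e)\to0$ for every $j\ne0$;*

(b) *$\|\Pi_VU^{-j}e\|\to0$ for every $j>k$.*

**Proof.** Condition on the random choices of the procedure. At any stage, let $V$ be the span of the vectors seen so far. The answers specify $U$ on a subspace $D$ with $D+UD\subset V$. Given the history, $U|_{D^\perp}$ is a uniformly distributed isometry onto $(UD)^\perp$. This follows by induction, since a query reveals at most the image, or the preimage, of one more unit vector. There are two consequences.

(i) Let $v\perp V$ be a unit vector determined by the history. The conditional law of $U$ is invariant under conjugation by unitary matrices that fix $V$ pointwise. Hence $\mathbb E|(U^je,v)|^2\le1/(n-\dim V)$ for every $j$.

(ii) Adjoin the next query vector to $V$, remove the component whose answer is known, and normalize. A non-redundant forward query is then a unit vector $v\in V\cap D^\perp$, and its answer $u$ is uniform on the unit sphere of $(UD)^\perp$. A backward query is a unit vector $v\in V\cap(UD)^\perp$, and its answer $u$ is uniform on the unit sphere of $D^\perp$. In both cases $\mathbb E\|\Pi_Vu\|^2\le\dim V/(n-\dim V)$.

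For (a), apply (ii) to the forward queries $e,Ue,U^2e,\dots$. By induction these vectors are asymptotically orthonormal.

For (b), we show by induction over the stages that $\|\Pi_VU^{-j}e\|\to0$ on the event that $j$ exceeds the number of backward queries made so far. Initially this is (a). By (i), it remains true when a query vector or $x$ is adjoined.

By (ii), adjoining an answer $u$ increases $\|\Pi_VU^{-j}e\|$ by at most $|(u,U^{-j}e)|+o(1)$. This inner product equals $(v,U^{-j-1}e)$ for a forward query and $(v,U^{-j+1}e)$ for a backward query. Since $v\in V$, the induction hypothesis applies in both cases. $\square$

Hard problems built from band operators go back to Nemirovsky and Yudin [13]. Here the point is to give $H$ and $S$ different bandwidths.

**Lemma 3.5.** *Let $d_H,d_S\ge1$ be integers and $h_0>0$. Let $w_1,\dots,w_{d_H},y\ge0$, not all zero, and suppose that*
$$a(e^{\mathrm i\theta})=h_0+\sum_{j=1}^{d_H}w_j\sin^2\frac{j\theta}2+\mathrm iy\sin(d_S\theta)\in K\quad\text{for all real }\theta.\tag{3.1}$$
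*Let $t>0$ be the solution of*
$$\sum_{j=1}^{d_H}w_j\sinh^2\frac{jt}2+y\sinh(d_St)=h_0.\tag{3.2}$$
*If the numbers $N_H,N_S$ of products in every run of an $\varepsilon$-method for $K$ satisfy $d_H(N_H+1)+d_S(N_S+1)\le k$ for an integer $k$, then*
$$\varepsilon\ge\frac{\mu\,e^{-kt}}{5h_0}.$$

**Proof.** Regard $a(\xi)$ as a Laurent polynomial and put $\rho=e^{-t}$. Equation (3.2) says that $a(\rho)=0$.

*A bound on the symbol.* Let $v=\sin(\theta/2)/\sinh(t/2)$. Then
$$\sin^2(j\theta/2)\le v^2\sinh^2(jt/2),\qquad|\sin(d_S\theta)|\le|v|\sinh(d_St).$$
Denote the two terms on the left of (3.2) by $h_1$ and $h_2$, so that $h_1+h_2=h_0$. For $\xi=e^{\mathrm i\theta}$ we obtain
$$|a(\xi)|\le\sqrt{(h_0+h_1v^2)^2+h_2^2v^2}\le h_0(1+v^2)=h_0\frac{|1-\rho\xi|^2}{(1-\rho)^2}.\tag{3.3}$$

*The right-hand side.* Let $g_0(\xi)=(1-\rho)^2\sqrt{1-\rho^2}\,(1-\rho\xi)^{-2}$. By (3.3), the function $ag_0/(\xi-\rho)$ has $L^2$ norm at most $h_0$ for the normalized measure on the unit circle. Also $g_0(\rho)>\frac14\sqrt{1-\rho^2}$. Hence a Taylor polynomial $g$ of $g_0$ of sufficiently high degree satisfies
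$$g(\rho)\ge\tfrac14\sqrt{1-\rho^2},\qquad\|B\|_{L^2}\le1.1\,h_0,\qquad\text{where }B(\xi)=\frac{a(\xi)g(\xi)}{\xi-\rho}.$$
Since $a(\rho)=0$, the function $B$ is a Laurent polynomial with no power below $-\max(d_H,d_S)$.

With $U$ and $e$ as in Lemma 3.4, set
$$A=a(U),\qquad b=B(U)e,\qquad x^*=g(U)(U-\rho I)^{-1}e .$$
The matrix $A$ is normal, so $W(A)\subset K$. Forming $b$ takes at most $\max(d_H,d_S)$ backward queries. A product with $H$ takes $d_H$ backward queries, and a product with $S$ takes $d_S$. The method can therefore be simulated with at most $k$ backward queries and a bounded number of forward queries. Its output $x$ lies in the space $V$ of Lemma 3.4.

*The error.* By Lemma 3.4(a) and uniform approximation, $(\phi(U)e,\psi(U)e)$ tends in probability to the $L^2$ inner product of $\phi$ and $\psi$, for any continuous $\phi$ and $\psi$. Put
$$u=\sqrt{1-\rho^2}\sum_{j>k}\rho^{\,j-k-1}U^{-j}e .$$
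Then $\|u\|\to1$, and $\|\Pi_Vu\|\to0$ by Lemma 3.4(b). For $j\ge1$, the coefficient of $\xi^{-j}$ in $g(\xi)/(\xi-\rho)$ is $g(\rho)\rho^{j-1}$. Consequently
$$(x^*,u)\to g(\rho)\rho^k/\sqrt{1-\rho^2}\ge\rho^k/4 .$$

Testing $x^*-x$ against $u-\Pi_Vu$ gives
$$\|x^*-x\|\,\|u\|\ge|(x^*,u)|-\|x^*\|\,\|\Pi_Vu\|,$$
and $\|x^*\|$ is bounded independently of $n$. Since $\|b\|\to\|B\|_{L^2}\le1.1\,h_0$, we have $\|x-x^*\|>\rho^k\|b\|/(5h_0)$ with probability tending to one. For large $n$, some fixed $U$ therefore gives this inequality with probability greater than $1/2$ over the choices of the method. Comparison with (2.1) finishes the proof. $\square$

## 4. Convergence and complexity analyses

The proofs for this section are in the Appendix. The set $K$ is as in Section 1.

### 4.1. General fields of values

Every point of the curve (1.2) is attained.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $K$, every $\tau\in[\mu,\infty]$ and every $0<\varepsilon\le1/2$, the polynomially preconditioned two-rate iteration gives a deterministic $\varepsilon$-method for $K$ with*
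$$N_H\le C\,m_H(\tau)\ln(1/\varepsilon),\qquad N_S\le C\,m_S(\tau)\ln(1/\varepsilon).$$

The method needs only $\mu$, $L$, $\tau$ and $\omega(\tau)$. It stores a bounded number of vectors and computes no inner products. The next theorem shows that this one-parameter family contains, up to constants, every efficient method.

**Theorem 4.2.** *Assume that $\kappa\ge2$ and that $|\operatorname{Im}z|\ge\operatorname{Re}z$ for some $z\in K$. Let $0<\varepsilon\le1/40$. If an $\varepsilon$-method for $K$ never uses more than $N_H$ products with $H$ and $N_S$ products with $S$, then there is a $\tau\in[\mu,\infty]$ such that both*
$$N_H+1\ge c\,m_H(\tau)\ln(1/\varepsilon)\qquad\text{and}\qquad N_S+1\ge c\,m_S(\tau)\ln(1/\varepsilon).$$
*Here $c>0$ is an absolute constant.*

The second assumption excludes only nearly Hermitian problems. If it fails, then $m_S(\mu)\le2$, and Theorem 4.1 needs only $O(\sqrt\kappa)$ products with $H$ and $O(1)$ products with $S$ per digit.

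### 4.2. The convection–diffusion enclosure

Normalize $\mu=1$ and let
$$K(q,\kappa)=\{z:\ 1\le\operatorname{Re}z\le\kappa,\ |\operatorname{Im}z|\le q\sqrt{\operatorname{Re}z}\,\}.$$
Call a pair $(R_H,R_S)$ *attainable* if there are deterministic $\varepsilon$-methods for this set with $N_H\le(R_H+o(1))\ln(1/\varepsilon)$ and $N_S\le(R_S+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$.

**Theorem 4.3.**

(a) *For all $q>0$, $\kappa>1$ and $\varepsilon>0$, every $\varepsilon$-method for $K(q,\kappa)$ has a run in which*
$$2N_H+N_S+3\ge q\sqrt{\kappa-1}\,\ln\frac1{5\varepsilon}.$$

(b) *For every $\delta\in(0,1)$ there is a $q_0$ such that, whenever $q,\kappa\ge q_0$, every pair satisfying*
$$2R_H+R_S\ge(1+\delta)\,q\sqrt\kappa,\qquad R_H,R_S\ge\delta\,q\sqrt\kappa$$
*is attainable.*

To leading order, then, the work $q\sqrt\kappa\ln(1/\varepsilon)$ cannot be avoided. It can be divided between the two kinds of products in any proportion, and one product with $H$ is worth exactly two products with $S$.

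## 5. Efficiency analyses

Let the two products cost $\chi(H)>0$ and $\chi(S)>0$. Our iterations use a bounded number of vector operations per product, so these may be included in the costs. Let $\mathscr T(\varepsilon)$ be the least worst-case cost of an $\varepsilon$-method for $K$. In analogy with [3, Section 5], the optimal computational efficiency is
$$\mathscr E^*=\limsup_{\varepsilon\to0}\frac{\ln(1/\varepsilon)}{\mathscr T(\varepsilon)}.$$
We write $\asymp$ for equality up to absolute constant factors.

**Theorem 5.1.**

(a) *Under the assumptions of Theorem 4.2 on $K$,*
$$1/\mathscr E^*\asymp\min_{\mu\le\tau\le\infty}\big\{\chi(H)\,m_H(\tau)+\chi(S)\,m_S(\tau)\big\}.$$

(b) *For $K=K(q,\kappa)$ and fixed costs, as $\min(q,\kappa)\to\infty$,*
$$1/\mathscr E^*=(1+o(1))\,\min\{\tfrac12\chi(H),\,\chi(S)\}\;q\sqrt\kappa .$$

**Proof.** The upper bounds follow from Theorems 4.1 and 4.3(b).

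A method of cost at most $\mathscr T$ has $N_H\le\mathscr T/\chi(H)$ and $N_S\le\mathscr T/\chi(S)$. Theorem 4.2 then gives a $\tau$ with
$$2\mathscr T+\chi(H)+\chi(S)\ge c\,[\chi(H)m_H(\tau)+\chi(S)m_S(\tau)]\ln(1/\varepsilon),$$
which proves (a). In every run we also have $2N_H+N_S\le\mathscr T/\min\{\frac12\chi(H),\chi(S)\}$, so (b) follows from Theorem 4.3(a). $\square$

We can also say exactly when there is no trade-off. The least value of $m_H$ is $m_H(\infty)=\sqrt\kappa$. The least value of $m_S$ is
$$s_0=m_S(\mu)\asymp1+\max_{z\in K}\frac{|\operatorname{Im}z|}{\operatorname{Re}z}.$$

**Corollary 5.2.** *Over any family of sets $K$ satisfying the assumptions of Theorem 4.2, the counts $O(\sqrt\kappa)$ and $O(s_0)$ per digit are attainable together if and only if $m_S(\mu s_0^2)=O(s_0)$.*

**Proof.** If the condition holds, take $\tau=\mu s_0^2$ in Theorem 4.1.

Conversely, Theorem 4.2 gives a constant $C\ge1$ and a $\tau$ with $m_H(\tau)\le C\sqrt\kappa$ and $m_S(\tau)\le Cs_0$. The first inequality implies $\tau\ge\mu s_0^2/C^2$. The function $m_S$ is nondecreasing and satisfies $m_S(C^2\tau)\le C^2m_S(\tau)$. Hence $m_S(\mu s_0^2)\le C^3s_0$. $\square$

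## 6. An example

Let $q\ge1$, $\kappa\ge2$, $0\le\eta\le1$, and
$$K=\{z:\ 1\le\operatorname{Re}z\le\kappa,\ |\operatorname{Im}z|\le q(\operatorname{Re}z)^\eta\}.$$
Then $\omega(\tau)\asymp q\min(\tau,\kappa)^\eta$. Substituting into (1.2) and discarding dominated pairs gives Table 6.1.

**Table 6.1.** Pairs that describe the optimal trade-off: products with $H$ and with $S$ per digit, up to absolute constants.

| Enclosure | Pairs |
|---|---|
| $\eta=0$ (rectangle) | $(\sqrt\kappa,\ q)$ |
| $0<\eta<\frac12$ | $\big(\sqrt\kappa\,(1+q\tau^{\eta-1/2}),\ q\tau^\eta\big)$ for $1\le\tau\le\kappa$, and $(\sqrt\kappa,\ q\kappa^\eta)$ |
| $\eta=\frac12$ (parabola) | $(q\sqrt\kappa,\ q)$ and $(\sqrt\kappa,\ q\sqrt\kappa)$ |
| $\frac12<\eta\le1$ (a sector if $\eta=1$) | $(q\sqrt\kappa,\ q)$ and $(\sqrt\kappa,\ q\kappa^\eta)$ |

The case $\eta=\frac12$ contains the Galerkin discretizations, in an $L^2$-orthonormal basis, of $-\Delta u+\mathbf v\cdot\nabla u$ with $\operatorname{div}\mathbf v=0$ and Dirichlet boundary conditions. Indeed, $|(Su,u)|\le\|\mathbf v\|_\infty\|u\|\,\|u\|_H$, so $q=\|\mathbf v\|_\infty/\sqrt\mu$ after dividing $A$ by $\mu$.

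We draw three conclusions from the table.

- The rectangle, which is the class described by the parameters of [3], has no trade-off. The trade-off appears only when the bound on $S$ is coupled to $H$.
- For $\eta\ge\frac12$ there is a dichotomy. Each of the counts $\sqrt\kappa$ and $q$ is attainable, but every method needs either order $q\sqrt\kappa$ products with $H$ or order $q\kappa^\eta$ products with $S$. The case $\eta=1$ answers the question in Section 1.
- For $0<\eta<\frac12$, intermediate values of $\tau$ give a continuous range of compromises.

## 7. Conclusion and remarks

For symmetric convex enclosures satisfying the assumptions of Theorem 4.2, the curve (1.2) describes the cost of solving (1.1) by products with $H$ and $S$, up to absolute constants. For the convection–diffusion enclosure the leading constants are determined as well.

The results also hold in real arithmetic. Non-real parameters in (2.3) occur in conjugate pairs, so real data require only real products. In Lemmas 3.4 and 3.5 one takes $U$ orthogonal.

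The lower bounds are worst-case statements in large dimension. They do not apply to a particular discretization, or to methods that use the entries of $A$, such as multigrid or incomplete factorizations. We have not determined the leading constants for general $K$, nor the trade-off for enclosures that are not symmetric about the real axis.

## 8. Appendix

Throughout, $\ell=\ln(1/\varepsilon)$.

**Proof of Theorem 4.1.** Write $m_S=m_S(\tau)$ and set
$$\sigma=\min(\tau,\mu m_S^2),\qquad d=\lceil\sqrt{L/\sigma}\,\rceil,\qquad\tilde L=\min(L,2\sigma),\qquad r=3\mu m_S .$$
Note that $\sigma\ge\mu$. Precondition with $p=p_d$. Lemma 3.3 gives $\mu I\preceq\tilde H\preceq\tilde LI$.

For a unit vector $v$ and $u=p(H)^{1/2}v$, the inclusion $W(A)\subset K$ gives
$$|(\tilde Sv,v)|=|(Su,u)|\le\omega(\tau)\big(\|u\|^2+(Hu,u)/\tau\big)\le\omega(\tau)(1+\tilde L/\tau)\le r .$$
Hence $\|\tilde S\|\le r$. We also have $r\ge\sqrt{\mu\tilde L}$.

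Apply Lemma 3.2 to $\tilde A$ with
$$\sinh t=\frac\mu{2r},\qquad\nu=\Big\lfloor t^{-1}\sqrt{2\mu/\tilde L}\Big\rfloor,\qquad k=\Big\lceil\frac{\ln(3/\varepsilon)}{\nu t}\Big\rceil .$$
Here $\mu'=\mu/2$, $t\asymp1/m_S$ and $t\le\frac12\sqrt{\mu/\tilde L}$. It follows that $\nu\ge1$ and $\nu t\asymp\sqrt{\mu/\tilde L}$. By (2.2) and (2.4), the output satisfies (2.1). Moreover,
$$k=O\Big(\sqrt{\tilde L/\mu}\;\ell\Big),\qquad N_S=\nu k+1=O(m_S\,\ell).$$

Each application of $p(H)$ takes $d-1$ products with $H$. Including the right-hand side, we obtain
$$N_H\le dk+(d-1)(\nu k+2).$$
Finally, $d\sqrt{\tilde L/\mu}\le3\sqrt\kappa$ and
$$(d-1)m_S\le m_S\sqrt{L/\sigma}=\max\big\{m_S\sqrt{L/\tau},\ \sqrt\kappa\big\}\le m_H(\tau).$$
Thus $N_H=O(m_H(\tau)\,\ell)$. $\square$

**Proof of Theorem 4.2.** Scale so that $\mu=1$ and $L=\kappa$.

*Step 1: geometry of $K$.* The function $\omega(\tau)$ is nondecreasing, $\omega(\tau)/\tau$ is nonincreasing, and $\omega(\infty)\le2\omega(\kappa)$. The assumption on $K$ gives $\omega(1)\ge\frac12$. Hence
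$$m_S(\tau)\le3\omega(\tau)\qquad(\tau\ge1).\tag{8.1}$$
We claim that
$$x+\mathrm iy\in K\quad\text{whenever}\quad\tfrac54\le x\le\tfrac{5+\kappa}4\ \text{ and }\ |y|\le\tfrac15\omega(x).\tag{8.2}$$

Let $z=x'+\mathrm iy'\in K$, with $y'\ge0$, attain the maximum in the definition of $\omega(x)$. If $x'\ge x$, the segment from $1$ to $z$ passes over $x$ at height
$$y'\frac{x-1}{x'-1}\ge\frac{y'x}{5x'}\ge\frac{\omega(x)}5 .$$
If $x'<x$, the segment from $z$ to $\kappa$ passes over $x$ at height at least
$$y'\frac{\kappa-x}{\kappa-1}\ge\frac{y'}4\ge\frac{\omega(x)}4,$$
because $\kappa\ge2$. Symmetry and convexity now give (8.2).

*Step 2: the test symbols.* Set
$$d_H=N_S+1,\qquad d_S=N_H+1,\qquad t_0=\frac\ell{4d_Hd_S}.$$
We use Lemma 3.5 with $k=2d_Hd_S$, $h_0=\frac54$ and $w_j=\kappa/(4d_H)$. If a symbol with these data satisfied (3.1) and had $t\le t_0$, we would get $\varepsilon\ge\frac4{25}\sqrt\varepsilon$. This is false for $\varepsilon\le1/40$. Therefore
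$$\text{whenever (3.1) holds, the solution of (3.2) satisfies }t>t_0.\tag{8.3}$$

The real part of these symbols is
$$h(\theta)=\frac54+\frac\kappa4\,G(\theta),\qquad G(\theta)=\frac1{d_H}\sum_{j=1}^{d_H}\sin^2\frac{j\theta}2\in[0,1].$$
For $|\theta|\le\pi$ we have
$$G(\theta)\ge\tfrac1{30}\min(d_H^2\theta^2,1).\tag{8.4}$$
Indeed, if $d_H|\theta|\le\pi$, use $|\sin(j\theta/2)|\ge j|\theta|/\pi$ and $\sum j^2\ge d_H^3/3$. If $d_H|\theta|>\pi$, then
$$\sum_{j=1}^{d_H}\cos j\theta\le\frac1{2|\sin(\theta/2)|}\le\frac\pi{2|\theta|}<\frac{d_H}2,$$
so $G(\theta)\ge\frac14$.

*Step 3: a Hermitian symbol.* Take $y=0$. Then (3.1) holds. The left side of (3.2) at $t_0$ is at least $\kappa d_H^2t_0^2/48$. By (8.3), $\kappa d_H^2t_0^2<60$, and therefore
$$\sqrt\kappa\;\ell\le31\,(N_H+1).\tag{8.5}$$

*Step 4: a non-Hermitian symbol.* Take $y=5/(4d_St_0)$. Then $y\sinh(d_St_0)\ge h_0$, so $t\le t_0$. By (8.3), condition (3.1) fails at some $\theta\in[-\pi,\pi]$. By (8.2),
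$$\omega(h(\theta))<5y\min(1,d_S|\theta|).$$

Define $\tau=\max(1,\kappa d_H^2\theta^2)$. By (8.4), $h(\theta)\ge\min(\tau,\kappa)/120$. The properties of $\omega$ in Step 1 then give $\omega(h(\theta))\ge\omega(\tau)/240$. Since $|\theta|\le\sqrt{\tau/\kappa}\,/d_H$, we conclude that
$$\omega(\tau)\le1500\min\Big\{\frac1{d_St_0},\ \frac{\sqrt{\tau/\kappa}}{d_Ht_0}\Big\}=\frac{6000}\ell\min\Big\{N_S+1,\ (N_H+1)\sqrt{\tau/\kappa}\Big\}.$$
Together with (8.1) and (8.5), this proves both inequalities with $c=1/20000$. $\square$

**Proof of Theorem 4.3.** (a) Apply Lemma 3.5 with $d_H=2$, $d_S=1$, $h_0=1$ and
$$a(e^{\mathrm i\theta})=1+(\kappa-1)\sin^2\theta+\mathrm iq\sqrt{\kappa-1}\,\sin\theta\in K(q,\kappa).$$
Equation (3.2) gives $t\le\sinh t\le1/(q\sqrt{\kappa-1})$. If $2N_H+N_S+3$ is unbounded over the runs, there is nothing to prove. Otherwise take $k$ to be its maximum.

(b) Fix $\delta'\in(0,1)$ with $1/(1-\delta')<1+\delta/2$. All asymptotic relations below refer to $\min(q,\kappa)\to\infty$. We construct two methods and then combine them.

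*A method that mainly uses $S$.* Apply Lemma 3.2 with
$$r=q\sqrt\kappa,\qquad\sinh t=(1-\delta')/r,\qquad\nu=\big\lfloor2t^{-1}\sqrt{\delta'/\kappa}\big\rfloor .$$
Then $\nu\ge\lfloor2q\sqrt{\delta'}\rfloor\to\infty$. The pair $(1/(\nu t),1/t)$ is attainable, and it equals
$$q\sqrt\kappa\,\Big(o(1),\ \frac{1+o(1)}{1-\delta'}\Big).\tag{8.6}$$

*A method that mainly uses $H$.* Precondition with $p=p_d$, where $d=\lfloor\kappa^{1/4}\rfloor$. Put $\tilde L=1+(\kappa-1)/d^2$. Then $d\to\infty$, $\tilde L\to\infty$ and $d\sqrt{\tilde L}\sim\sqrt\kappa$.

For a unit vector $v$ and $u=p(H)^{1/2}v$, we have $\|u\|\le1$, and so
$$|(\tilde Sv,v)|\le q\|u\|\,\|u\|_H\le q\,(\tilde Hv,v)^{1/2}.$$
Thus $W(\tilde A)\subset K(q,\tilde L)$. Define
$$\tau=\sqrt{\tilde L},\quad\lambda=\frac q{2\sqrt\tau},\quad\varphi=2\sqrt{\frac\tau{\tilde L}},\quad t=\frac{2(1-\delta')}{q\sqrt{\tilde L}},\quad E=\frac{\cosh t-\cos\varphi}{\sin\varphi},\quad X=\frac{\lambda\sinh t}{\sin\varphi}.$$

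We build a decomposition (2.3) of $\tilde A$ with $\rho=e^{-t}$, $\nu=1$ and no matrices $P_j$. Take
$$\begin{aligned}
Q_\pm&=\tfrac E2\big[\lambda(\tau I+\tilde H)\pm\tilde S/\mathrm i\big],&\gamma_\pm&=\rho e^{\pm\mathrm i\varphi},\\
Q_1&=w(\tilde H-I),&\gamma_1&=\rho,\\
Q_2&=(w+E\lambda)(\tilde LI-\tilde H),&\gamma_2&=-\rho,\\
Q_3&=w'I,&\gamma_3&=0 .
\end{aligned}$$
The sum of these five matrices is a multiple of $I$. Since $q\sqrt x\le\lambda(\tau+x)$, the matrices $Q_\pm$ are positive semidefinite. So are the other three, provided that $w,w'>0$.

We have $c(\gamma_\pm)=(\sinh t\pm\mathrm i\sin\varphi)/(\cosh t-\cos\varphi)$, and therefore
$$c(\gamma_+)Q_++c(\gamma_-)Q_-=X(\tau I+\tilde H)+\tilde S .$$
Also $c(\rho)=\coth(t/2)$ and $c(-\rho)=\tanh(t/2)$. Hence (2.3) holds if $w$ and $w'$ are defined by
$$X+w\coth\tfrac t2-(w+E\lambda)\tanh\tfrac t2=1,$$
$$X(\tau+1)+(w+E\lambda)(\tilde L-1)\tanh\tfrac t2+w'=1 .$$

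It remains to check their signs. Since $\varphi\to0$ and $t/\varphi\to0$, we have $E\sim\varphi/2$. It follows that
$$X\tau\to\frac{1-\delta'}2,\qquad E\lambda\tilde L\tanh\frac t2\to\frac{1-\delta'}2 .$$
The first equation now gives $w\sim t/2>0$. Then $w\tilde L\tanh(t/2)=O(q^{-2})\to0$, and the second equation gives $w'\to\delta'>0$.

By Lemma 3.1, the error after $k$ steps is at most $C(q,\kappa)e^{-kt}\|b\|$. Each step forms one vector of the form $p(H)(Hv+Sv')$, which takes $d$ products with $H$ and one with $S$. The pair $(d/t,1/t)$ is therefore attainable, and it equals
$$q\sqrt\kappa\,\Big(\frac{1+o(1)}{2(1-\delta')},\ o(1)\Big).\tag{8.7}$$

*Combination.* Let $s\in[0,1]$. Run the second method to accuracy $\varepsilon^s$, compute the residual, and solve the residual equation by the first method to accuracy $\varepsilon^{1-s}/(\kappa+q\sqrt\kappa)$. Since $\|A\|\le\kappa+q\sqrt\kappa$, the result satisfies (2.1). Thus every convex combination of (8.6) and (8.7) is attainable.

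For large $q$ and $\kappa$, these combinations are dominated by
$$q\sqrt\kappa\,\Big(\frac s2\Big(1+\frac\delta2\Big)+\frac\delta8,\ \ (1-s)\Big(1+\frac\delta2\Big)+\frac\delta8\Big),\qquad0\le s\le1 .$$
Every pair in the statement of (b) dominates one of these. $\square$
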